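# Convexity and Performance-Based Regularization

Claude

*Autonomous unpublished manuscript*

Performance-based regularization (PBR), proposed by Ban, El Karoui and Lim, adds to the Markowitz problem a bound on the estimated variance of the portfolio's sample variance. This constraint is a quartic polynomial. Its convexity was left undecided, and two approximations were used in its place. We ask which return distributions, and how many observations, make the exact constraint convex. Our main result is a sharp moment inequality. If returns have a symmetric log-concave density, or more generally a symmetric $(-1/5)$-concave density, then for any two portfolios the expected product of the squared centered returns is at least $2/5$ of its Gaussian value. The uniform distribution on a cube attains $2/5$, and convexity under the true distribution needs only $1/3$. For symmetric quasi-concave densities convexity can fail. With $p$ assets and $n$ iid observations, the sample constraint is convex with high probability once $n\ge Cp$ in the symmetric log-concave case, and once $n\ge Cp^{\nu/(\nu-2)}$ in the symmetric $(-1/\nu)$-concave case with $\nu\ge5$. Both orders are optimal. For Student $t$ returns with more than four degrees of freedom, we find the limiting probability of convexity as $p\to\infty$ in the critical window. It is determined by the two most volatile observations.

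*Key words*: portfolio optimization, regularization, convex polynomials, log-concave measures, heavy tails

## 1. Introduction

An optimizer that works with estimated quantities is drawn to decisions whose estimates happen to be flattering. A natural defense is to penalize each decision by the sampling variance of its estimated performance. The obstacle is computational, because the variance of a convex loss need not be convex. The usual response is to replace the variance by a convex substitute.

Ban et al. (2018) meet this obstacle in portfolio selection. Let $X_1,\dots,X_n$ be iid copies of a return vector $X\in\mathbb R^p$, with sample mean $\hat\mu_n$ and sample covariance matrix $\hat\Sigma_n$ (divisor $n$). Their PBR model for the mean-variance problem is

$$
\begin{aligned}
\min_{w\in\mathbb R^p}\ & w^\top\hat\Sigma_n w\\
s.t.\ & w^\top 1_p=1,\quad (w^\top\hat\mu_n=R),\quad SVar(w^\top\hat\Sigma_n w)\le U,
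\end{aligned}\tag{mv-PBR}
$$

where the return target is optional. Summing the coefficients in their Proposition 1 gives

$$
n\,SVar(w^\top\hat\Sigma_n w)=\frac1n\sum_{i=1}^n\big(w^\top(X_i-\hat\mu_n)\big)^4-c_n\,(w^\top\hat\Sigma_n w)^2,\qquad c_n=\frac{n-3}{n-1}.\tag{1}
$$

This is a difference of two convex quartics. Ban et al. observe that recognizing convex quartics is NP-hard [Ahmadi et al. (2013)], and they proceed with a rank-1 approximation and a quadratic approximation.

That hardness result concerns arbitrary coefficients, whereas the coefficients of (1) are moments of a sample. In this paper we ask: *for which return distributions, and from what sample size on, is (1) already convex?* When it is, (mv-PBR) is a convex program for every $R$ and $U$, and no approximation is needed.

Our answer has three parts. Firstly, we treat the constraint under the true distribution. Let $Y$ and $Y'$ be the centered returns of any two portfolios. If $X$ has a symmetric $(-1/5)$-concave density, we prove that

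$$
\mathbb E[Y^2Y'^2]\ \ge\ \tfrac25\left(\mathbb EY^2\,\mathbb EY'^2+2(\mathbb EYY')^2\right).\tag{2}
$$

The class is defined in Sec. 3. It contains every symmetric log-concave density and the multivariate $t$ densities with at least five degrees of freedom. The constant $2/5$ is optimal in every dimension $p\ge2$, and it exceeds the constant $1/3$ that convexity requires. We also extend (2) to a class of skewed factor models with jumps.

Secondly, we determine how much data is needed for the sample constraint to inherit convexity. Order $p$ observations suffice for symmetric log-concave returns. Order $p^{\nu/(\nu-2)}$ observations suffice for symmetric $(-1/\nu)$-concave returns with $\nu\ge5$. Neither order can be lowered.

Finally, we identify how heavy tails destroy convexity. Consider Gaussian returns multiplied by an independent random volatility, with finite kurtosis $\kappa$. As $p\to\infty$ and $p/n\to0$, the largest coefficient that can replace $c_n$ in (1) without losing convexity is

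$$
\frac{\kappa}{(1+\theta_1)(1+\theta_2)}+o_P(1),
$$

where $\theta_1,\theta_2$ are $p/n$ times the two largest normalized squared volatilities in the sample. Heavier tails thus make the true constraint more convex, yet increase the amount of data needed to make the sample constraint convex.

### 1.1. Survey of literature

Sample variance penalization was analyzed by Maurer and Pontil (2009). Gotoh et al. (2018) and Duchi and Namkoong (2019) relate it to distributionally robust optimization, which supplies a convex substitute. We keep the variance itself. Wang et al. (2026) give convexity certificates for portfolio objectives that are linear combinations of the first four moments; such objectives do not contain the negative squared variance in (1). Li et al. (2026) estimate portfolio fourth moments uniformly under a sign-symmetry assumption. Our results do not require uniform estimation.

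Inequality (2) is a lower bound on the variance of the quadratic form $YY'$. The sharp *upper* bound for quadratic forms of log-concave vectors was found recently, by Chen and Klartag (2026) for the squared norm and by Letwin in general [see Liu (2026, Theorem 2.1)]. The closest work on *lower* bounds is Glazer and Mikulincer (2022), who treat product measures, $\ell_p$ balls and radial measures. For arbitrary log-concave measures, the anti-concentration inequality of Carbery and Wright (2001) yields (2) with an unspecified positive constant. This cannot settle convexity, which depends on the numerical value. We know of no earlier bound for the symmetric log-concave class that reaches $1/3$.

Our proof combines three known devices. These are the normalization of Lewis (1978), the convexity of radial integrals found by Ball (1988) and extended to heavy tails by Bobkov (2010), and the comparison of moments by counting sign changes, as in Eskenazis et al. (2018) and Eitan (2021).

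On the sampling side, lower bounds for sums of products of squared linear forms appear in phase retrieval [Balan et al. (2006), Eldar and Mendelson (2014)]. That lower bounds need weaker assumptions than two-sided ones is a familiar principle [Oliveira (2016)]. For covariance estimation we use Tikhomirov (2018), who extends the log-concave result of Adamczak et al. (2010).

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The vector $X$ has mean $\mu$, covariance $\Sigma\ne0$ and finite fourth moments. It is *symmetric* if $X-\mu$ and $\mu-X$ have the same law, and *isotropic* if $\mu=0$ and $\Sigma=I$. We set $Y_w=w^\top(X-\mu)$ and assume $n\ge4$.

## 2. Motivation: How Convexity Can Fail

For $u,v\in\mathbb R^p$ let

$$
M(u,v)=\mathbb E[Y_u^2Y_v^2],\qquad G(u,v)=(u^\top\Sigma u)(v^\top\Sigma v)+2(u^\top\Sigma v)^2 .
$$

For Gaussian returns $M=G$. Define the *convexity index*

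$$
\gamma(X)=\inf\left\{\frac{3M(u,v)}{G(u,v)}:\ G(u,v)>0\right\}.
$$

Let $\hat M$, $\hat G$ and $\hat\gamma_n$ be the same objects for the empirical distribution. Both indices are unchanged by invertible affine maps of the returns.

**Proposition 1.** *The function $q_c(w)=\mathbb EY_w^4-c\,(w^\top\Sigma w)^2$ is convex if and only if $c\le\gamma(X)$. In particular, (1) is convex if and only if $\hat\gamma_n\ge c_n$.*

*Proof.* The second derivative of $q_c$ at $u$ in the direction $v$ is $12M(u,v)-4cG(u,v)$. □

Since $0<c_n<1$ and $c_n\to1$, the relevant threshold is $\gamma=1$. Rearranging, $\gamma(X)\ge1$ says that

$$
Var(Y_uY_v)\ge\tfrac13\det Cov(Y_u,Y_v)\quad\text{for all }u,v.
$$

Two cases are elementary. For an elliptical law with kurtosis $\kappa$ we have $M=\kappa G/3$, so $\gamma=\kappa$. Also, $M-G$ is a fourth cumulant, so a sum of $k\ge2$ iid copies of $X$ has index $3-(3-\gamma(X))/k\ge3/2$. Without such structure, symmetry and unimodality are not enough.

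**Proposition 2.** *There is a bounded, compactly supported, even density on $\mathbb R^2$ with convex upper level sets and $\gamma<1$.*

*Proof.* See Appendix A.1.

Convexity can also be lost because the sample is too small.

**Proposition 3.** *(a) If $n\le2p-2$ and $\hat\Sigma_n$ is nonsingular, then $\hat\gamma_n=0$.*

*(b) If $X$ is Gaussian with $\Sigma\succ0$, $p<n\le3p$ and $p\to\infty$, then $\mathbb P(\hat\gamma_n\le0.9)\to1$.*

*Proof.* See Appendix A.2.

**Remark.** The largest data set in Ban et al. (2018) has $p=41$ and $n=120$, a ratio within the range of (b). All our negative results concern the convexity of (1) on $\mathbb R^p$. They do not assert that a particular instance of (mv-PBR) is hard to solve.

## 3. Convexity under the True Distribution

### 3.1. A sharp inequality for symmetric returns

Following Borell (1975), we call $X$ *$(-1/\nu)$-concave* if it has a density $\phi^{-(p+\nu)}$, where $\phi:\mathbb R^p\to[0,\infty]$ is convex. These classes grow as $\nu$ decreases. Each contains all log-concave densities, since $e^{-\psi}=(e^{\psi/(p+\nu)})^{-(p+\nu)}$.

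The class with parameter $\nu$ also contains the density proportional to $(1+N(x)^2)^{-(p+\nu)/2}$ for any norm $N$. Euclidean norms give the multivariate $t$ distributions with $\nu$ degrees of freedom.

**Theorem 1 (Sharp convexity index).** *If $X$ is symmetric and $(-1/5)$-concave, then its fourth moments are finite and*

$$
\gamma(X)\ge\frac65 .
$$

*For every $p\ge2$, equality holds for the uniform distribution on $[-1,1]^p$.*

*Sketch of the proof.* Only the planar law of $(Y_u,Y_v)$ matters. We write $Y_uY_v=A^2-B^2$ for suitably chosen linear forms $A$ and $B$, and use two kurtosis bounds that point in opposite directions.

The forms $A$ and $B$ are symmetric and unimodal, so their kurtosis is at least $9/5$. On the other hand, the *slope* of the planar vector, under a quartic weighting, has a density $h^{-6}$ with $h$ convex. In suitable coordinates this forces the kurtosis of the slope to be at most $36$, which translates into

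$$
\mathbb E[A^2B^2]\le\tfrac59\sqrt{\mathbb EA^4\,\mathbb EB^4}.
$$

The square is extremal for both bounds, so nothing is lost in combining them. The full proof is in Appendix B.2.

**Remark.** Under the assumptions of Theorem 1, $w\mapsto Var(Y_w^2)^{1/4}$ is a norm. Proposition 2 shows that the concavity assumption cannot be weakened to quasi-concavity.

### 3.2. Skewed factors, jumps and random volatility

The same constant holds for a family of models that need not be symmetric or unimodal.

**Corollary 1.** *Let $X=\mu+V\big(Z+\sum_{j=1}^m b_j\xi_j+J\big)$, where $b_j\in\mathbb R^p$ and the random elements are independent with finite fourth moments. Suppose that:*

- *$Z$ is centered, symmetric and log-concave, possibly supported on a subspace;*
- *each $\xi_j$ is a centered scalar with kurtosis at least $9/5$;*
- *$J$ is centered and infinitely divisible;*
- *$V$ is a positive scalar.*

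*Then $\gamma(X)\ge6/5$.*

*Proof.* See Appendix B.3.

## 4. Convexity of the Sample Constraint

### 4.1. How many observations suffice

Sample fourth moments converge slowly. For isotropic Gaussian data, the sample fourth moment in the direction of $X_1$ is at least of order $p^2/n$. An argument through uniform convergence would therefore need order $p^2$ observations. However, Proposition 1 only asks that $\hat M$ not be too small, and this happens much earlier.

**Theorem 2 (Sample size).** *Let $\Sigma\succ0$ and $\varepsilon,\delta\in(0,1)$. Then*

$$
\mathbb P\big(\hat\gamma_n\ge\gamma(X)-\varepsilon\big)\ge1-\delta
$$

*in each of the following cases.*

*(a) For some $\nu>4$ and $B\ge1$,*

$$
\mathbb P\big(|Y_w|>t\sqrt{w^\top\Sigma w}\big)\le Bt^{-\nu}\quad\text{for all }w\in\mathbb R^p,\ t>0,\tag{3}
$$

*and $n\ge C(\nu,B,\varepsilon,\delta)\,p^{\nu/(\nu-2)}$.*

*(b) $X$ is log-concave and $n\ge C(\varepsilon,\delta)\,p$.*

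*Proof.* See Appendix C.1.

Symmetric $(-1/\nu)$-concave laws satisfy (3) with $B$ depending only on $\nu$ (Appendix B.1). Taking $\varepsilon=1/5$ and using Theorem 1 answers our question for these laws.

**Corollary 2 (Convexity of exact PBR).** *Let $X$ be symmetric. Suppose either that $X$ has a log-concave density and $n\ge C(\delta)\,p$, or that $X$ is $(-1/\nu)$-concave with $\nu\ge5$ and $n\ge C(\nu,\delta)\,p^{\nu/(\nu-2)}$. Then, with probability at least $1-\delta$, the quartic (1) is convex, and (mv-PBR) is a convex program for all $R$ and $U$.*

Proposition 3 shows that the order $p$ is optimal. We show next that the exponent $\nu/(\nu-2)$ is optimal too.

### 4.2. The transition under heavy tails

**Theorem 3 (Two observations determine the index).** *Let $X=\mu+V\Sigma^{1/2}Z$, where $\Sigma\succ0$, $Z\sim\mathcal N(0,I_p)$, and $V>0$ is independent of $Z$. Suppose the law of $V$ is fixed, with $\mathbb EV^2=1$ and $\kappa=3\,\mathbb EV^4<\infty$. Let $\theta_1\ge\theta_2$ be the two largest of the numbers $pV_i^2/n$, $i=1,\dots,n$. If $p\to\infty$ and $p/n\to0$, then*

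$$
\hat\gamma_n-\frac{\kappa}{(1+\theta_1)(1+\theta_2)}\xrightarrow{P}0 .
$$

*Proof.* See Appendix C.2.

**Remark.** An asymptotically extremal pair of portfolios is explicit. One is exposed to the most volatile period and hedged against the second, and the other does the reverse. Their sample variances are inflated by the factors $1+\theta_1$ and $1+\theta_2$. The product of their returns is negligible in both periods, so $\hat M$ does not grow to compensate.

**Corollary 3 (Student $t$ returns).** *Let $X$ be nondegenerate multivariate $t$ with fixed $\nu>4$ degrees of freedom. Suppose $p\to\infty$, $p/n\to0$ and $p/n^{1-2/\nu}\to a\in[0,\infty]$. Then the probability that (1) is convex tends to*

$$
\mathbb P\left[\big(1+ab_\nu E_1^{-2/\nu}\big)\big(1+ab_\nu(E_1+E_2)^{-2/\nu}\big)\le\frac{3(\nu-2)}{\nu-4}\right],
$$

*where $E_1,E_2$ are independent standard exponential variables and $b_\nu=\frac{\nu-2}{2}\,\Gamma(1+\nu/2)^{-2/\nu}$. The limit is $1$ for $a=0$ and $0$ for $a=\infty$.*

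*Proof.* See Appendix C.3.

For example, $t$ returns with five degrees of freedom have index $9$, three times the Gaussian value. Yet they need order $p^{5/3}$ observations where Gaussian returns need order $p$.

## 5. Conclusion

For symmetric log-concave returns, and for their $(-1/\nu)$-concave extensions with $\nu\ge5$, the exact mean-variance PBR model is a convex program with high probability once the sample is large enough. We have found the optimal constant in the underlying inequality and the optimal order of the sample size. We have not computed the constants $C$, and we make no claim about out-of-sample performance.

We do not know whether Theorem 1 holds for all log-concave laws without symmetry. Our proof does not extend directly, because Lemma 2 below fails for two independent centered exponential variables.

## Appendix A: Proofs of results in Sec. 2

### A.1. Proof of Proposition 2

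Under the uniform law on $K=\{|x_1|+|x_2|\le1\}$, we have $\mathbb Ex_1^2=\mathbb Ex_2^2=1/6$ and $\mathbb Ex_1^2x_2^2=1/90$. Mix this law, with equal weights, with the uniform law on $K\cap\{|x_2|\le\eta\}$. The two sets are convex and nested, so the density has convex upper level sets.

As $\eta\to0$, the second law tends to the uniform law on $[-1,1]\times\{0\}$. For the mixture, $\Sigma_{12}=0$, $\Sigma_{11}\to1/4$, $\Sigma_{22}\to1/12$ and $M(e_1,e_2)\to1/180$. Hence $3M(e_1,e_2)/G(e_1,e_2)\to4/5$. □

### A.2. Proof of Proposition 3

(a) This is the complement-property argument of Balan et al. (2006). Split the vectors $X_i-\hat\mu_n$ into two groups of at most $p-1$. Choose $u\neq0$ orthogonal to the first group and $v\ne0$ orthogonal to the second. Then $\hat M(u,v)=0<\hat G(u,v)$.

(b) Assume $X$ is isotropic and let $g\sim\mathcal N(0,1)$. Put $u=e_1$ and $I=\{i:|u^\top X_i|>1\}$. Since $\mathbb P(|g|>1)<0.32$, we have $|I|\le p-2$ with probability tending to one. On that event, choose a unit vector $v$ orthogonal to $u$ and to all $X_i$ with $i\in I$, as a function of these vectors.

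Given the first coordinates of the sample and $(X_i)_{i\in I}$, the variables $v^\top X_i$, $i\notin I$, are iid standard Gaussian. By the law of large numbers, $u^\top\hat\mu_n$ and $v^\top\hat\mu_n$ tend to zero, and

$$
\frac{3\hat M(u,v)}{\hat G(u,v)}\xrightarrow{P}3\,\mathbb E\big[g^2\,\big|\,|g|\le1\big]=0.873\ldots\qquad\square
$$

## Appendix B: Proofs of results in Sec. 3

### B.1. Preliminaries

We use the following theorem of Borell (1975) and Brascamp and Lieb (1976).

**Marginal theorem.** *If $\phi:\mathbb R^k\times\mathbb R\to[0,\infty]$ is convex and $\beta>1$, then $\int\phi(x,s)^{-\beta}ds=h(x)^{-(\beta-1)}$ for a convex function $h:\mathbb R^k\to[0,\infty]$.*

Applying it repeatedly shows that surjective linear images of a $(-1/\nu)$-concave vector are $(-1/\nu)$-concave. Let $Y$ be a scalar $(-1/\nu)$-concave variable with an even density, where $\nu>4$. We need two standard facts.

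*Tails.* Let $F(t)=\mathbb P(Y>t)$. The marginal theorem shows that $F^{-1/\nu}$ is convex. Also $F(0)=1/2$. If $F(t_0)\le1/8$, it follows that

$$
F(t)^{-1/\nu}\ge(8^{1/\nu}-2^{1/\nu})\,t/t_0\qquad(t\ge t_0).
$$

Thus $\mathbb EY^4<\infty$. By Chebyshev's inequality we may take $t_0=2\sqrt{\mathbb EY^2}$, which gives (3) with $B=B(\nu)$.

*Kurtosis.* The density of $Y$ is even and nonincreasing on $[0,\infty)$. So $Y$ has the law of $S\xi$, with $\xi$ uniform on $[-1,1]$ and independent of $S$. Therefore

$$
\mathbb EY^4=\tfrac15\mathbb ES^4\ge\tfrac15(\mathbb ES^2)^2=\tfrac95(\mathbb EY^2)^2.\tag{4}
$$

### B.2. Proof of Theorem 1

We first establish three lemmas.

**Lemma 1.** *Let $h:\mathbb R\to[0,\infty]$ be convex, $g=h^{-6}$ and $m_k=\int t^kg(t)\,dt$. Suppose $0<m_0<\infty$, $m_4<\infty$ and $m_1=m_3=0$. Then $m_0m_4\le36\,m_2^2$.*

*Proof.* For $a,b>0$ let $h_0(t)=a+b|t|$ and $g_0=h_0^{-6}$. The first and third moments of $g_0$ vanish, and beta integrals give

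$$
m_0^0=\frac{2}{5a^5b},\qquad m_2^0=\frac1{15a^3b^3},\qquad m_4^0=\frac2{5ab^5}.
$$

Hence $m_0^0m_4^0=36(m_2^0)^2$. Choose $a,b$ so that $m_0^0=m_0$ and $m_2^0=m_2$. Then $g-g_0$ integrates to zero against every polynomial of degree at most three. It remains to show that $m_4\le m_4^0$.

Since $h-h_0$ is convex on each half-line, the sets

$$
I_+=\{t\ge0:g(t)>g_0(t)\},\qquad I_-=\{t<0:g(t)>g_0(t)\}
$$

are intervals. For each of them, choose a nonzero polynomial $P_\pm$ that is nonpositive on the interval and nonnegative off it. If the interval is bounded or empty, take a monic quadratic. If it is unbounded, take a polynomial of degree one.

The product $P=P_+P_-$ satisfies $P\,(g-g_0)\le0$ almost everywhere. If $P$ has degree four, it is monic, and

$$
m_4-m_4^0=\int P\,(g-g_0)\le0 .
$$

If $P$ has smaller degree, the integral is zero. Then $g=g_0$ almost everywhere, and $m_4=m_4^0$. □

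**Lemma 2.** *Let $(Z_1,Z_2)$ have an even density $\phi^{-7}$ with $\phi$ convex. If $\mathbb EZ_1^3Z_2=\mathbb EZ_1Z_2^3=0$, then*

$$
\mathbb EZ_1^4\;\mathbb EZ_2^4\le36\,(\mathbb EZ_1^2Z_2^2)^2 .
$$

*Proof.* By evenness and the substitution $(z_1,z_2)=(r,rt)$, for $k=0,\dots,4$,

$$
\mathbb EZ_1^{4-k}Z_2^k=2\int t^kg(t)\,dt,\qquad g(t)=\int_0^\infty r^5\phi(r,rt)^{-7}dr .
$$

Substituting $r=1/s$ gives

$$
g(t)=\int_0^\infty\big[s\,\phi(1/s,\,t/s)\big]^{-7}ds .
$$

The bracket is the perspective of $\phi$ restricted to an affine plane, so it is jointly convex in $(s,t)$ for $s>0$. Extend it by $+\infty$ for $s\le0$. By the marginal theorem, $g=h^{-6}$ with $h$ convex, and Lemma 1 applies. □

**Lemma 3.** *Let $Z\in\mathbb R^2$ have an even density $\phi^{-7}$ with $\phi$ convex. There is an invertible matrix $T$ such that $W=TZ$ satisfies*

$$
\mathbb E\big[(a^\top W)^2(b^\top W)^2\big]\le\tfrac59\sqrt{\mathbb E(a^\top W)^4\;\mathbb E(b^\top W)^4}\qquad\text{whenever }a^\top b=0 .
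$$

*Proof.* Let $T$ minimize $\mathbb E|TZ|^4$ subject to $\det T=1$. A minimizer exists because $\mathbb E|TZ|^4\ge(\mathbb E|TZ|^2)^2\to\infty$ as $\|T\|\to\infty$.

Perturb $T$ to $e^{tH}T$, with $H$ symmetric and traceless. The first order condition is $\mathbb E[|W|^2\,W^\top HW]=0$. In terms of $\zeta=W_1+iW_2$, it reads

$$
\mathbb E[|\zeta|^2\zeta^2]=0.\tag{5}
$$

Write $e^{-i\alpha}\zeta=A_\alpha+iB_\alpha$, and put $m=\mathbb E|\zeta|^4$ and $z_\alpha=e^{-4i\alpha}\,\mathbb E\zeta^4$. Expand the quartic monomials in $A_\alpha,B_\alpha$ in polar coordinates. By (5) the second harmonics have mean zero, so

$$
\begin{aligned}
8\,\mathbb EA_\alpha^4&=8\,\mathbb EB_\alpha^4=3m+\operatorname{Re}z_\alpha,\\
8\,\mathbb EA_\alpha^2B_\alpha^2&=m-\operatorname{Re}z_\alpha,\\
8\,\mathbb EA_\alpha^3B_\alpha&=-8\,\mathbb EA_\alpha B_\alpha^3=\operatorname{Im}z_\alpha .
\end{aligned}
$$

Choose $\alpha$ with $z_\alpha=|z_0|$. Lemma 2 applies to $(A_\alpha,B_\alpha)$ and gives $3m+|z_0|\le6(m-|z_0|)$, that is, $|z_0|\le3m/7$. Consequently, for every $\alpha$,

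$$
\frac{\mathbb EA_\alpha^2B_\alpha^2}{\sqrt{\mathbb EA_\alpha^4\,\mathbb EB_\alpha^4}}\le\frac{m+|z_0|}{3m-|z_0|}\le\frac59 .
$$

For orthogonal $a$ and $b$, the variables $a^\top W$ and $b^\top W$ are multiples of $A_\alpha$ and $B_\alpha$ for some $\alpha$. □

We now prove Theorem 1, in the form $\frac52M(u,v)\ge G(u,v)$. If $u$ and $v$ are linearly dependent, this follows from (4).

Otherwise $(Y_u,Y_v)$ has an even density $\phi^{-7}$ with $\phi$ convex. Take $W$ from Lemma 3 and write $Y_u=e^\top W$ and $Y_v=f^\top W$. The claim is homogeneous in $u$ and in $v$ separately, so we may rescale them to have $|e|=|f|$. Then $e+f$ and $e-f$ are orthogonal. Define

$$
A=\tfrac12(Y_u+Y_v),\qquad B=\tfrac12(Y_u-Y_v),
$$

and define $s,t>0$ by $\mathbb EA^4=\frac95s^2$ and $\mathbb EB^4=\frac95t^2$. Lemma 3 gives $\mathbb EA^2B^2\le st$. Since $Y_uY_v=A^2-B^2$,

$$
\tfrac52M(u,v)\ \ge\ \tfrac92(s^2+t^2)-5st=:H .
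$$

Let $x=\mathbb EA^2$ and $y=\mathbb EB^2$. By (4), $(x,y)\in[0,s]\times[0,t]$. We have $\mathbb EY_u^2+\mathbb EY_v^2=2(x+y)$ and $\mathbb EY_uY_v=x-y$. The inequality of arithmetic and geometric means gives

$$
G(u,v)\le(x+y)^2+2(x-y)^2=:\Phi(x,y).
$$

The function $\Phi$ is convex, nonnegative and zero at the origin. Its maximum over the rectangle is therefore attained at $(s,t)$, $(s,0)$ or $(0,t)$. At these corners,

$$
\begin{aligned}
H-\Phi(s,t)&=\tfrac32(s-t)^2,\\
H-\Phi(s,0)&=\tfrac16(3s-5t)^2+\tfrac13t^2,\\
H-\Phi(0,t)&=\tfrac16(3t-5s)^2+\tfrac13s^2 .
\end{aligned}
$$

All three are nonnegative. Hence $G\le H\le\frac52M$, which is $\gamma(X)\ge6/5$.

For the cube, take $u=e_1+e_2$ and $v=e_1-e_2$. Then $M=2(\frac15-\frac19)=\frac8{45}$ and $G=\frac49$, so $3M/G=6/5$. □

### B.3. Proof of Corollary 1

The factor $V$ multiplies $M/G$ by $\mathbb EV^4/(\mathbb EV^2)^2\ge1$, so assume $V=1$.

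The cumulant $M-G$ is additive over independent summands. The summand $b_j\xi_j$ contributes

$$
(u^\top b_j)^2(v^\top b_j)^2\big[\mathbb E\xi_j^4-3(\mathbb E\xi_j^2)^2\big].
$$

The summand $J$ contributes $\int(u^\top x)^2(v^\top x)^2\,\Pi(dx)\ge0$, where $\Pi$ is its Lévy measure.

Replace each $\xi_j$ by a centered uniform variable with the same variance, and $J$ by a centered Gaussian vector with the same covariance. This leaves $G$ unchanged and does not increase $M$. The new sum is symmetric and log-concave, because convolution preserves both properties. Apply Theorem 1 on the linear span of its support. □

## Appendix C: Proofs of results in Sec. 4

By affine invariance we take $X$ isotropic. For unit vectors $u,v$ we then have $G(u,v)=1+2(u^\top v)^2\ge1$. Also $\mathbb E|\hat\mu_n|^2=p/n$. Define

$$
\Delta_n=\sup_{|u|=|v|=1}\big(M(u,v)-\hat M(u,v)\big)^+,\qquad\omega(T)=\sup_{|u|=1}\mathbb E\big[Y_u^4\,1(|Y_u|>T)\big].
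$$

**Lemma 4.** *There is an absolute constant $C_0$ such that $\mathbb E\Delta_n\le2\omega(T)+C_0T^3\sqrt{p/n}$ for all $T>0$.*

*Proof.* The function $\varphi(s)=\min(s^2,T^2)$ is $2T$-Lipschitz and bounded by $T^2$. Write $\varphi_u(x)=\varphi(u^\top x)$. Truncating and then removing the centering gives, for unit $u,v$,

$$
\hat M(u,v)\ge\frac1n\sum_{i=1}^n\varphi_u(X_i)\varphi_v(X_i)-4T^3|\hat\mu_n| .
$$

Truncation changes $Y_u^2Y_v^2$ only when $\max(|Y_u|,|Y_v|)>T$, and $Y_u^2Y_v^2\le\max(Y_u^4,Y_v^4)$. Hence $\mathbb E[\varphi_u(X)\varphi_v(X)]\ge M(u,v)-2\omega(T)$.

It remains to bound the uniform deviation of the average above from its mean. Write

$$
2\varphi_u\varphi_v=(\varphi_u+\varphi_v)^2-\varphi_u^2-\varphi_v^2,
$$

and note that squaring is $4T^2$-Lipschitz on $[0,2T^2]$. Symmetrize with independent signs $\epsilon_i$. Then apply the contraction principle [Ledoux and Talagrand (1991, Theorem 4.12)], first to the square and then to $\varphi$. The expected uniform deviation is at most an absolute constant times

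$$
T^3\,\mathbb E\Big|\frac1n\sum_i\epsilon_iX_i\Big|\le T^3\sqrt{p/n}.\qquad\square
$$

### C.1. Proof of Theorem 2

Log-concave laws satisfy (3) with $\nu=5$ and an absolute $B$ [Borell (1974)], so (3) is available in both cases. It bounds $\gamma(X)\le\sup_{|u|=1}\mathbb EY_u^4$ in terms of $\nu$ and $B$.

Suppose that $\Delta_n\le\eta$ and $\|\hat\Sigma_n-I\|\le\eta$, where $\eta\le1$. For unit $u,v$ we then have $\hat G\le(1+9\eta)G$ and $3\hat M\ge(\gamma(X)-3\eta)G$. Since also $\hat\gamma_n\ge0$, it follows that

$$
\hat\gamma_n\ge\frac{\gamma(X)-3\eta}{1+9\eta}.
$$

Fix $\eta=\eta(\nu,B,\varepsilon)$ so that the right side is at least $\gamma(X)-\varepsilon$. We show that both conditions hold with probability at least $1-\delta$ when $C$ is large. Note that $p/n\le1/C$. All limits below are uniform over the admissible laws, $p$ and $n$.

By (3), $\omega(T)\to0$ as $T\to\infty$. Lemma 4 then shows that $\Delta_n\to0$ in probability as $C\to\infty$. The same is true of $|\hat\mu_n|$. It therefore remains to control $S_n=n^{-1}\sum_iX_iX_i^\top=\hat\Sigma_n+\hat\mu_n\hat\mu_n^\top$.

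If $p\le2/\delta$, it is enough to use

$$
\mathbb E\|S_n-I\|^2\le\frac{\mathbb E|X|^4}{n}\le\frac{p^2}{n}\sup_{|u|=1}\mathbb EY_u^4 .
$$

For $p>2/\delta$ we use Corollary 2 of Tikhomirov (2018). It states that if $r>4$, $n\ge2p$ and $\sup_{|u|=1}\mathbb E|Y_u|^r\le B'$, then with probability at least $1-1/p$,

$$
\|S_n-I\|\le C_r\Big(\frac1n\max_{i\le n}|X_i|^2+(B')^{2/r}\sqrt{p/n}\Big).
$$

By (3) this applies with $r=(4+\nu)/2$. We only need to check that $\max_i|X_i|^2/n\to0$ in probability as $C\to\infty$.

*Case (a).* For any event $A$ and unit vector $u$, (3) gives

$$
\mathbb E[Y_u^21_A]\le\int_0^\infty\min\big(\mathbb P(A),Bs^{-\nu/2}\big)\,ds=c\,\mathbb P(A)^{1-2/\nu},\qquad c=\frac{\nu B^{2/\nu}}{\nu-2}.
$$

Take $A=\{|X|^2>t\}$ and sum over the coordinate vectors. This yields $\mathbb P(A)\le(cp/t)^{\nu/2}$. For any $\tau>0$,

$$
\mathbb P\big(\max_i|X_i|^2>\tau n\big)\le n\Big(\frac{cp}{\tau n}\Big)^{\nu/2}\le(c/\tau)^{\nu/2}\,C^{1-\nu/2}\to0 .
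$$

*Case (b).* Paouris (2006) proved that an isotropic log-concave vector satisfies $\mathbb P(|X|\ge c_0t)\le e^{-t}$ for $t\ge\sqrt p$, with $c_0$ absolute. Once $\tau C\ge c_0^2$, the same probability is therefore at most $n\exp(-\sqrt{\tau n}/c_0)$. This tends to zero because $n\ge C$. □

### C.2. Proof of Theorem 3

Here $X_i=V_iZ_i$ and $M=\kappa G/3$. Relabel the sample so that $V_1\ge V_2\ge\cdots$. The $Z_i$ remain iid and independent of the $V_i$. Put $D=(1+\theta_1)(1+\theta_2)$.

We have $|\hat\mu_n|=o_P(1)$. Since $\omega$ does not depend on $p$ and tends to zero, Lemma 4 gives $\Delta_n=o_P(1)$.

**Upper bound.** Let $u$ be the normalized projection of $Z_1$ onto $Z_2^\perp$, and $v$ the normalized projection of $Z_2$ onto $Z_1^\perp$. As $p\to\infty$,

$$
(u^\top Z_1)^2/p\xrightarrow{P}1,\qquad(v^\top Z_2)^2/p\xrightarrow{P}1,\qquad u^\top v\xrightarrow{P}0 .
$$

Condition on $Z_1$, $Z_2$ and the $V_i$. The pairs $(u^\top Z_i,v^\top Z_i)$, $i\ge3$, are then iid Gaussian with unit variances and correlation $u^\top v$.

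Since $\mathbb EV^4<\infty$, we have $V_1^4/n=o_P(1)$, and so $n^{-2}\sum_iV_i^8=o_P(1)$. Write $\|\cdot\|_n$ for the $L^2$ norm under the empirical distribution. Using $u^\top X_2=v^\top X_1=0$, Chebyshev's inequality and the law of large numbers give

$$
\begin{aligned}
\|(u^\top X)(v^\top X)\|_n^2&=\kappa/3+o_P(1),\\
\|u^\top X\|_n^2&=(1+\theta_1)(1+o_P(1)),\\
\|v^\top X\|_n^2&=(1+\theta_2)(1+o_P(1)).
\end{aligned}
$$

Centering lowers each of the last two quantities by at most $|\hat\mu_n|^2$, so $\hat G(u,v)\ge D\,(1-o_P(1))$. By the triangle inequality,

$$
\hat M(u,v)^{1/2}\le\|(u^\top X)(v^\top X)\|_n+|\hat\mu_n|\big(\|u^\top X\|_n+\|v^\top X\|_n\big)+|\hat\mu_n|^2=\sqrt{\kappa/3}+o_P(\sqrt D).
$$

As $D\ge1$, this proves $\hat\gamma_n\le\kappa/D+o_P(1)$.

**Lower bound.** If $\theta_1>L$, then $\hat\gamma_n\ge0\ge\kappa/D-\kappa/L$. It is therefore enough to prove the bound on the event $\{\theta_1\le L\}$ for each fixed $L$.

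Let $K=(n/p)^{2/3}$ and $J=\{i:V_i^2>K\}$. Then $\mathbb E|J|\le n\,\mathbb EV^4/K^2=o(p)$ and $Kp/n\to0$.

*Step 1: observations outside $J$.* Put

$$
S^\circ=\frac1n\sum_{i\notin J}X_iX_i^\top,\qquad s=\frac1n\sum_{i\notin J}V_i^2=1+o_P(1).
$$

Condition on the $V_i$ and fix a unit vector $u$. The weighted chi-square bound of Laurent and Massart (2000, Lemma 1) shows that, with probability at least $1-2e^{-x}$,

$$
|u^\top S^\circ u-s|\le\frac2n\Big(x\sum_iV_i^4\Big)^{1/2}+\frac{2Kx}{n}.
$$

Take $x=3p$ and a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. This gives $\|S^\circ-I\|=o_P(1)$. Centering changes $S^\circ$ by at most $2|\hat\mu_n|\,\|S^\circ\|^{1/2}+|\hat\mu_n|^2$ in norm. Hence

$$
\Big\|\frac1n\sum_{i\notin J}(X_i-\hat\mu_n)(X_i-\hat\mu_n)^\top-I\Big\|=o_P(1).\tag{6}
$$

*Step 2: observations in $J$.* The norm of an $m\times p$ standard Gaussian matrix exceeds $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek (2001)]. Since $|J|=o_P(p)$, the matrix with rows $Z_i$, $i\in J$, has norm at most $\sqrt p\,(1+o_P(1))$. Write $a_i=u^\top(X_i-\hat\mu_n)$. On $\{\theta_1\le L\}$, uniformly over unit $u$,

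$$
\frac1n\sum_{i\in J}a_i^2\le\theta_1+o_P(1),\qquad\frac1n\sum_{i\in J\setminus\{1\}}a_i^2\le\theta_2+o_P(1).\tag{7}
$$

*Step 3: combining the two.* Let $u,v$ be unit vectors and write $b_i=v^\top(X_i-\hat\mu_n)$. All error terms below are uniform in $u$ and $v$.

By (6) and (7), outside an event of vanishing probability we have $\|\hat\Sigma_n\|\le2+L$, and so $\hat G\le3(2+L)^2$. Put $\Lambda=\kappa(2+L)^2$. If $\hat M(u,v)\ge\Lambda$, then $3\hat M/\hat G\ge\kappa\ge\kappa/D$, as required.

Suppose instead that $\hat M(u,v)=n^{-1}\sum_ia_i^2b_i^2<\Lambda$. By the Cauchy–Schwarz inequality,

$$
\frac1n\sum_{i\in J}|a_ib_i|\le\sqrt{\Lambda|J|/n}=o_P(1).
$$

Together with (6), this gives $u^\top\hat\Sigma_nv=u^\top v+o_P(1)$. Moreover,

$$
\frac1n\min(a_1^2,b_1^2)\le\frac{|a_1b_1|}{n}\le\sqrt{\Lambda/n}.
$$

So the first observation is negligible for at least one of the two portfolios. By (6) and (7), that portfolio has sample variance at most $1+\theta_2+o_P(1)$. The other has sample variance at most $1+\theta_1+o_P(1)$. Thus

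$$
\hat G(u,v)\le D+2(u^\top v)^2+o_P(1)\le D\,G(u,v)+o_P(1).
$$

Finally, $3\hat M\ge\kappa G-3\Delta_n$ and $G\ge1$. Therefore $3\hat M/\hat G\ge\kappa/D-o_P(1)$. □

### C.3. Proof of Corollary 3

Theorem 3 applies with $V^2=(\nu-2)/\chi^2_\nu$ and $\kappa=3(\nu-2)/(\nu-4)$. As $y\to0$,

$$
\mathbb P(\chi^2_\nu<y)\sim\frac{(y/2)^{\nu/2}}{\Gamma(1+\nu/2)}.
$$

Hence $n\,\mathbb P(V^2>n^{2/\nu}x)\to(b_\nu/x)^{\nu/2}$ for $x>0$. The two smallest of $n$ independent uniform variables on $[0,1]$, multiplied by $n$, converge in law to $(E_1,E_1+E_2)$. By the quantile transformation,

$$
\frac{n^{1-2/\nu}}{p}\,(\theta_1,\theta_2)\ \Longrightarrow\ b_\nu\big(E_1^{-2/\nu},\,(E_1+E_2)^{-2/\nu}\big).
$$

Theorem 3 now identifies the limit law of $\hat\gamma_n$. It is continuous for $0<a<\infty$, the constant $\kappa>1$ for $a=0$, and the constant $0$ for $a=\infty$. In no case does it have an atom at $1$. Since $c_n\to1$, the result follows from Proposition 1. □
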